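\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\tr}{\text{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\T}{{\sf T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Constraining the Pairwise Entanglement of Gaussian Modes\\ Using a Second-Neighbor Monogamy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the monogamy of Gaussian R\'enyi-$2$ entanglement ${\cal E}_2$ extends to second neighbors. Give each pair of parties in a Gaussian state the weight $\tanh({\cal E}_2/2)$. If several single modes are each entangled, however weakly, with one $n$-mode party, then the pairs containing any of these modes have total weight less than $2n$. The constant is optimal when the other parties may hold many modes. For networks with one mode per party we prove a converse, which determines the realizable patterns of pairwise weights up to a universal factor of $36$. On a $d$-regular graph of modes, the largest ${\cal E}_2$ that a Gaussian state can place on every edge lies asymptotically between $1/(8d^2)$ and $1/(2d^2)$, and both constants are optimal. No symmetry or energy bound is assumed.
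\end{abstract}

\maketitle

The limits on sharing entanglement are usually expressed by singling out one party, the focus, and adding up its entanglement with each of the others. For a suitable measure $E$ one obtains the monogamy inequality
\begin{equation}\label{eq:ckw}
\sum_{j=2}^N E(\rho_{A_1:A_j}) \le E(\rho_{A_1:A_2\ldots A_N})\,,
\end{equation}
first found for qubits \cite{ckw,osborne} and then for Gaussian states \cite{contangle,hiroshima}. Adesso, Girolami and Serafini \cite{ags} introduced the Gaussian R\'enyi-$2$ (GR$2$) entanglement ${\cal E}_2$ and established \eq{eq:ckw} for it, with one mode per party. Lami {\it et al.}\ removed the restriction on the number of modes \cite{schur,logdet}. Related work has characterized Gaussian extendibility \cite{extend} and the trade-off between the internal and external entanglement of two modes \cite{nambu}. Most recently, Chakrabarty \cite{chakrabarty} bounded the total `share' that the neighbors of a node can hold. This limits how many neighbors can steer the node, while any number of them can be entangled with it.

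Much less is known about which amounts of pairwise entanglement can coexist across a whole network. For qubits, the question has been studied in terms of entangled webs and graphs \cite{webs,graphs}. For Gaussian states, Wolf, Verstraete and Cirac \cite{frustration} found the largest nearest-neighbor entanglement on lattices, complete graphs and other symmetric graphs, among states that share the symmetry of the graph (see also \cite{ferraro}). On hypercubic lattices and complete graphs of degree $d$, their optima have ${\cal E}_2$ of order $1/d^2$, whereas \eq{eq:ckw} allows order $1/d$ at fixed local entropy. The symmetry assumption cannot be removed by averaging, since averaging can destroy entanglement. One may therefore ask whether less symmetric states do better, or whether \eq{eq:ckw} misses a constraint.

In this Letter we identify the missing constraint. Being entangled with a common party, to any nonzero degree, limits the total entanglement that a set of single modes can have with {\it third} parties (Theorem~\ref{teomono}). This law holds for all Gaussian states and fails for qubits. We then show that little room is left for further improvement. With one mode per party, any pattern of pairwise entanglement allowed by the new inequality is realized exactly once it is scaled down by a universal factor (Theorem~\ref{teoconv}). As an application, we find the best uniform entanglement on every graph up to this factor, and recover the large-degree values of \cite{frustration} without assuming symmetry (Theorem~\ref{teograph}).

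\noindent{\bf Pairwise GR$\boldsymbol 2$ entanglement.}---
We consider Gaussian states of finitely many modes and set their first moments to zero. A covariance matrix (CM) $\gam$ obeys $\gam+i\Om\ge0$, where $\Om$ is the symplectic form, and the vacuum has $\gam=\openone$. The GR$2$ entanglement is \cite{ags,geof}
\begin{equation}\label{eq:E2}
{\cal E}_2(\rho_{A:B})=\min_{\text{pure }\sig_{AB}\le\gam_{AB}}\ \tfrac12\ln\det\sig_A\,.
\end{equation}
It vanishes exactly on separable states \cite{wernerwolf} and does not increase under local Gaussian channels \cite{geof}. We express it on a bounded scale by defining the {\it weight} of a pair,
\begin{equation}\label{eq:u}
u_{A:B}\doteq\tanh\big[{\cal E}_2(\rho_{A:B})/2\big]\in[0,1)\,.
\end{equation}
In every pair considered below, at least one party is a single mode. Each $\sig_{AB}$ in \eq{eq:E2} is then locally equivalent to a two-mode squeezed vacuum, with squeezing $r$ say, together with vacua \cite{botero}. Its entanglement is $\ln\cosh2r$, so $u_{A:B}$ is the smallest available value of $\tanh^2r$. For two modes, the entanglement of formation and the entanglement cost both equal $g[u/(1-u)]$, where $g(x)=(x+1)\ln(x+1)-x\ln x$ \cite{optimality}. Our statements about pairs of modes thus translate directly to those measures.

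Every pure Gaussian state is proportional to a vector
\begin{equation}\label{eq:Z}
\ket Z=\exp\Big(\tfrac12\sum_{k,l}Z_{kl}\hat a_k^\dagger\hat a_l^\dagger\Big)\ket0\,,
\end{equation}
where $Z$ is complex symmetric with operator norm $\|Z\|<1$, and every such $Z$ occurs \cite{folland}. The state is characterized by $\hat a_k\ket Z=\sum_lZ_{kl}\hat a_l^\dagger\ket Z$. We write $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for the standard basis vectors, and a bar for complex conjugation.

We need three tools, all proven in Appendix~\ref{app:tools}. The first adapts to Gaussian states the closest-product-state construction of Carteret, Higuchi and Sudbery \cite{chs}.

\begin{lemma}\label{lemform}
For any partition of the modes into parties, local Gaussian unitaries bring a pure Gaussian state to a normal form in which the diagonal block $Z_{PP}$ of every party $P$ vanishes.
\end{lemma}

The second describes the states that Gaussian measurements \cite{giedkecirac} can leave on a set $S$ of modes.

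\begin{lemma}\label{lemmeas}
Let $W$ be a symmetric matrix on the complement $S^c$, with $\|W\|<1$. Then
\begin{equation}\label{eq:Zp}
Z'=Z_{SS}+Z_{SS^c}W(\openone-Z_{S^cS^c}W)^{-1}Z_{S^cS}
\end{equation}
describes a pure state of $S$ whose CM is at most the marginal CM of $\ket Z$. If $y=Zx$ and $\|x_{S^c}\|\le w\|y_{S^c}\|$ with $0\le w<1$, one can choose $W$ so that $\|W\|\le w$ and $Z'x_S=y_S$.
\end{lemma}

Take $Z$ in normal form, let $S$ consist of a single-mode party $k$ and another party $P$, and set $W=0$. Then $Z'$ describes a two-mode squeezed vacuum between $k$ and one mode of $P$, with $\tanh^2r=\sum_{l\in P}|Z_{kl}|^2$. Hence
\begin{equation}\label{eq:upper}
u_{k:P}\le\sum_{l\in P}|Z_{kl}|^2\,.
\end{equation}

The third tool gives lower bounds. Its first part is a Gaussian case of the known extremality of the two-mode squeezed vacuum \cite{eofsym,ivansimon,optimality}. Its second part is a quantitative form of the Hillery--Zubairy criterion \cite{hz}.

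\begin{lemma}\label{lemwit}
Consider a two-mode Gaussian state of weight $u$, with mode operators $\hat a,\hat b$. For $0\le\kappa\le1$ and $\hat F=\hat a-\kappa\hat b^\dagger$,
\begin{eqnarray}
\sqrt u&\ge&\kappa-\av{\hat F^\dagger\hat F}^{1/2}\,,\label{eq:wit}\\
\sqrt u&\ge&|\av{\hat a\hat b}|-\big(\av{\hat a^\dagger\hat a}\av{\hat b^\dagger\hat b}\big)^{1/2}\,.\label{eq:hz}
\end{eqnarray}
\end{lemma}

\noindent{\bf Second-neighbor monogamy.}---
Let a pure or mixed Gaussian state be shared by a party $A$ with $n$ modes, single-mode parties $B_1,\ldots,B_d$, and any number of further parties $C_1,C_2,\ldots$ of arbitrary size. Denote by
\begin{equation}
\tau_k\doteq\sum_{P\ne B_k}u_{B_k:P}
\end{equation}
the total weight of $B_k$, where $P$ runs over all the other parties.

\begin{theorem}\label{teomono}
If each of the single modes $B_1,\ldots,B_d$ is entangled with the $n$-mode party $A$, then
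\begin{equation}\label{eq:once}
\sum_{k=1}^d\tau_k-\sum_{k<l}u_{B_k:B_l}<2n\,,
\end{equation}
and
\begin{equation}\label{eq:twice}
\sum_{k=1}^d\tau_k<\frac94\,n\,.
\end{equation}
For every $n$, the constant in \eq{eq:once} is the best one valid for all $d$ and all sizes of the parties $C_j$.
\end{theorem}
The left side of \eq{eq:once} is the total weight of the pairs that contain some $B_k$, each pair counted once.

\noindent{\it Proof.} Every CM dominates a pure one, and by \eq{eq:E2} passing to a smaller CM cannot lower any weight. We may therefore take the state to be pure and in the normal form of Lemma~\ref{lemform}. Let $K$ index the modes $B_k$, and $L$ the modes of all the $C_j$. Listing $A$ first, write
\begin{equation}
Z=\begin{pmatrix}0&G^\T\\ G&Y\end{pmatrix}.
\end{equation}
Let $\Pi$ be the orthogonal projector onto the range of $G$, and put $p_l=\Pi_{ll}$. Then $\sum_{l\in K\cup L}p_l={\rm rank}\,\Pi\le n$.

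We first claim that, for every $k\in K$,
\begin{equation}\label{eq:key}
\sum_{l\ne k}\big|[(\openone-\Pi)Y]_{kl}\big|^2\le p_k(1-p_k)\,.
\end{equation}
Set $S=AB_k$. Take $x$ equal to zero on $A$ and to $(\openone-\Pi^\T)e_k$ on $K\cup L$, and let $y=Zx$. Since $(\openone-\Pi)G=0$, we have $y_A=0$. The left side of \eq{eq:key} equals $\|y_{S^c}\|^2$, and the right side equals $(1-p_k)-(1-p_k)^2=\|x_{S^c}\|^2$. Suppose that \eq{eq:key} fails. Then $x\neq0$, so $x_k=1-p_k\ne0$. Lemma~\ref{lemmeas} gives a matrix $Z'$ with $Z'x_S=y_S$, whose block between $A$ and $B_k$ is therefore $y_A/x_k=0$. Thus $\ket{Z'}$ is a product state and $u_{A:B_k}=0$, against the hypothesis. This proves the claim.

Equation~(\ref{eq:key}) says that the rows of $Z$ indexed by $K$ are close to having rank $n$. Call this submatrix $X$, and let $R_k=\sum_l|Z_{kl}|^2<1$ be its squared row norms. Split
\[
(G\ \ Y)=\Pi\,(G\ \ Y)+\big(0\ \ (\openone-\Pi)Y\big)\,,
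\]
and let $Q$ project onto the orthogonal complement of the kernel of the first term. Since ${\rm rank}\,Q\le n$, we have $\|XQ\|_F^2\le n\|Z\|^2<n$. Only the second term contributes to $X(\openone-Q)$. Using \eq{eq:key} and $Y_{kk}=0$, we obtain
\begin{equation}\label{eq:master}
\sum_{k\in K}R_k<n+\sum_{k\in K}\Big[p_k-p_k^2+|(\Pi Y)_{kk}|^2\Big]\,.
\end{equation}

We bound the last term in two ways. First put $c_k=\|\Pi Ye_k\|^2\le1$, so that $\sum_kc_k\le\|\Pi Y\|_F^2\le n$. By the Cauchy--Schwarz inequality,
\[
|(\Pi Y)_{kk}|^2-p_k^2\le p_kc_k-p_k^2\le c_k^2/4\le c_k/4\,.
\]
Consequently
\begin{equation}\label{eq:rows}
\sum_{k\in K}R_k<\frac94\,n\,.
\end{equation}
Since $\tau_k\le R_k$ by \eq{eq:upper}, this proves \eq{eq:twice}.

Next put $I_k=\sum_{l\in K}|Y_{kl}|^2$, $\alpha_k=\sum_{l\in K\setminus\{k\}}|\Pi_{kl}|^2$ and $\beta_k=\sum_{l\in L}|\Pi_{kl}|^2$. As $\Pi$ is a projector, $\alpha_k+\beta_k=p_k(1-p_k)$. Hence $\alpha_k\le\frac14$ and $4\alpha_k\beta_k\le p_k^2$, and
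\begin{eqnarray*}
|(\Pi Y)_{kk}|^2&\le&\big(\sqrt{\alpha_kI_k}+\sqrt{\beta_k}\big)^2\\
&\le&\alpha_kI_k+\beta_k+\tfrac14I_k+4\alpha_k\beta_k\\
&\le&\tfrac12I_k+\beta_k+p_k^2\,.
\end{eqnarray*}
Moreover $\sum_{k\in K}\beta_k\le\sum_{l\in L}p_l$, so $\sum_{k\in K}(p_k+\beta_k)\le n$. Equation~(\ref{eq:master}) now gives $\sum_{k\in K}(R_k-\frac12I_k)<2n$. Applying \eq{eq:upper} once to each pair that contains some $B_k$ proves \eq{eq:once}. States approaching equality are constructed in Appendix~\ref{app:opt}. \hfill$\blacksquare$

The fully inseparable pure three-mode states analyzed in \cite{ags} show that the constant in \eq{eq:twice} cannot be lowered below $2$. Give $B_1$ and $B_2$ the same local symplectic eigenvalue $a>1$, and let that of $A$ decrease to $1$. By the closed formulae of \cite{ags}, all three pairs remain entangled along the way, and ${\cal E}_2(\rho_{B_1:B_2})\to\ln a$. Hence $\tau_1+\tau_2$ comes arbitrarily close to $2$ for large $a$.

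The strength of the entanglement between $A$ and $B_k$ plays no role in the hypothesis. For example, take three disjoint pairs of modes $B_kC_k$, each with ${\cal E}_2=\ln5$, that is, with weight $2/3$. By \eq{eq:once}, no Gaussian state has a seventh mode $A$ entangled with all of $B_1$, $B_2$ and $B_3$, however small the weights $u_{A:B_k}$. No constraint on the weights at a single focus could exclude this pattern. Indeed, any star with total weight below $1$ is realized by placing the entries $\sqrt u$ of $Z$ on that star, as Eqs.~(\ref{eq:upper}) and (\ref{eq:wit}) show.

Qubits obey no such law. Mix $\ket0_A$ and $d$ Bell pairs on the $B_kC_k$ with a fraction $\epsilon$ of the state $\ket{\rm W}_{AB_1\ldots B_d}\ket{0\ldots0}_C$, where $\ket{\rm W}$ is the symmetric state with one excitation. Each $\rho_{AB_k}$ has $\bra{11}\rho\ket{11}=0$ and $\bra{10}\rho\ket{01}\ne0$, so its partial transpose is not positive. Thus $A$ is entangled with all $d$ partners, while every pair $B_kC_k$ has Bell fidelity at least $1-\epsilon$.

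\noindent{\bf Realizable patterns of entanglement.}---
From now on each of $N$ parties holds one mode. A {\it pattern} is a symmetric matrix $u=(u_{kl})$ with nonnegative entries and zero diagonal. It is {\it realizable} if some $N$-mode Gaussian state has $u_{k:l}=u_{kl}$ for all $k\ne l$, including the pairs with $u_{kl}=0$. Write $k\sim l$ when $u_{kl}>0$, and define
\begin{equation}\label{eq:T}
\tau_k=\sum_lu_{kl}\,,\qquad{\cal T}(u)\doteq\max_j\sum_{k\sim j}\tau_k\,.
\end{equation}
This one number decides realizability up to a constant factor.

\begin{theorem}\label{teoconv}
With one mode per party, every realizable pattern has ${\cal T}(u)<9/4$, and every pattern with ${\cal T}(u)<1/16$ is realizable.
\end{theorem}

\noindent{\it Proof.} The first statement is \eq{eq:twice} with $n=1$. For the second, put the isolated vertices in the vacuum and disregard them. Set $h_k=4\tau_k>0$, and $m_{kl}=\sqrt{u_{kl}}+\sqrt{h_kh_l}$ for $k\sim l$. Let $M$ range over the real symmetric matrices with $0\le M_{kl}\le m_{kl}$ for $k\sim l$ and all other entries zero. The triangle inequality gives
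\[
\sqrt{(M^2)_{kk}}\le\sqrt{\tau_k}+\Big(h_k\sum_{l\sim k}h_l\Big)^{1/2}<\sqrt{h_k}\,.
\]
There is thus a diagonal matrix $D>0$ such that $H=M^2+D$ has diagonal entries $h_k$. We prescribe the moments $\av{\hat a_k\hat a_l}=M_{kl}$ and $\av{\hat a_k^\dagger\hat a_l}=H_{kl}$. They satisfy the strict uncertainty relation $\gam+i\Om>0$, which in these variables reads
\[
\begin{pmatrix}\openone+H&M\\M&H\end{pmatrix}=\begin{pmatrix}\openone&M\\M&M^2\end{pmatrix}+\begin{pmatrix}H&0\\0&D\end{pmatrix}>0\,.
\]
Each $M$ therefore defines a Gaussian state. Its weights depend continuously on $M$ (Appendix~\ref{app:tools}).

If $M_{kl}=0$, the CM of modes $k,l$ is at least $\openone$, because $H\ge0$. In that case $u_{k:l}=0$. This settles all pairs with $u_{kl}=0$. For $k\sim l$, it shows that $u_{k:l}-u_{kl}$ is negative on the face $M_{kl}=0$ of the box of allowed $M$. On the opposite face $M_{kl}=m_{kl}$, this difference is nonnegative by \eq{eq:hz}.

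The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one. Hence some $M$ gives $u_{k:l}=u_{kl}$ for all pairs at once. \hfill$\blacksquare$

Theorem~\ref{teoconv} limits every possible strengthening of Gaussian monogamy that involves only the entanglement of pairs of modes. If a pattern $u$ passes the test (\ref{eq:twice}) at each vertex, then $u/36$ is realizable, and so it passes every valid test. The factor is independent of $N$ and of how uneven the weights are.

Theorem~\ref{teoconv} also bounds the square roots of the weights. For a realizable pattern, the Cauchy--Schwarz inequality gives $\sum_{l\sim k}\sqrt{u_{kl}\tau_l/\tau_k}\le3/2$. Summing over $k$ and using $\sqrt{\tau_l/\tau_k}+\sqrt{\tau_k/\tau_l}\ge2$, we find
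\begin{equation}
\sum_{k<l}\sqrt{u_{k:l}}\le\frac34N
\end{equation}
for all $N$-mode Gaussian states. Disjoint, strongly squeezed pairs approach $N/2$. A constant bound on each $\tau_k$ alone would allow order $N^{3/2}$.

We finally return to the problem of \cite{frustration}. For a finite simple graph ${\cal G}$ with one mode per vertex and at least one edge, define
\begin{equation}
{\cal E}_2^\ast({\cal G})\doteq\sup_\rho\ \min_{\text{edges }kl}{\cal E}_2(\rho_{k:l})\,,
\end{equation}
where $\rho$ ranges over all Gaussian states. Let $w({\cal G})$ be the largest number of walks of length two that start at one vertex. Equivalently, it is the largest sum of the degrees of the neighbors of a vertex.

\begin{theorem}\label{teograph}
Every such graph satisfies
\begin{equation}\label{eq:graph}
\frac1{16\,w({\cal G})}\le\tanh\frac{{\cal E}_2^\ast({\cal G})}2\le\frac9{4\,w({\cal G})}\,.
\end{equation}
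Along any sequence of $d$-regular graphs with $d\to\infty$,
\begin{equation}\label{eq:regular}
\frac18\le d^2\,{\cal E}_2^\ast({\cal G})\le\frac12+o(1)\,.
\end{equation}
The quantity $d^2{\cal E}_2^\ast$ tends to $1/2$ for complete graphs. It tends to $1/8$ whenever the largest number of common neighbors of two distinct vertices is $o(d)$.
\end{theorem}

\noindent{\it Proof.} The pattern with weight $c$ on each edge has ${\cal T}=c\,w({\cal G})$, and any pattern dominating it has ${\cal T}$ at least as large. Theorem~\ref{teoconv} thus gives \eq{eq:graph}, and with $w=d^2$ the lower bound in \eq{eq:regular}.

For the complete graph, split a single-mode squeezed vacuum with squeezing $r$ equally among $N=d+1$ modes. Then $\av{\hat a_k^\dagger\hat a_k}=\sinh^2r/N$ and $|\av{\hat a_k\hat a_l}|=\sinh r\cosh r/N$. Equation~(\ref{eq:hz}) gives $\sqrt{u_{k:l}}\ge(1-e^{-2r})/(2N)$, so ${\cal E}_2^\ast\ge1/(2N^2)$.

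The asymptotic upper bounds $1/2$ and $1/8$ are proven in Appendix~\ref{app:reg}. \hfill$\blacksquare$

Two vertices of a hypercube have at most two common neighbors. By Theorem~\ref{teograph}, a uniform pattern with any fixed ${\cal T}>1/16$ is therefore not realizable on a large hypercube. The constant $1/16$ in Theorem~\ref{teoconv} is thus optimal.

\noindent{\bf Conclusions.}---
We have shown that the GR$2$ monogamy inequality of \cite{ags} is accompanied by a constraint of a different kind. In a Gaussian state, the single modes entangled with a given party share a bounded total weight, even if their entanglement with that party is arbitrarily weak. For networks of single modes, this constraint describes the realizable patterns up to a universal factor. It accounts for the $1/d^2$ decay found in \cite{frustration} and shows that this decay does not depend on symmetry.

Two constants remain undetermined. The best constant in \eq{eq:twice} lies between $2$ and $9/4$. Our optimal example for \eq{eq:once} uses a multimode third party, so a smaller constant may hold there when every party is a single mode. It would also be interesting to characterize the realizable patterns when all parties hold several modes.

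\clearpage
\begin{widetext}
\begin{center}
Supplemental Material

\medskip
{\large\bf Constraining the Pairwise Entanglement of Gaussian Modes\\ Using a Second-Neighbor Monogamy Inequality}
\end{center}
\appendix

\section{Proofs of Lemmas \ref{lemform}--\ref{lemwit} and continuity of the weights}\label{app:tools}

\noindent{\bf Normal form.}---
Let $\psi$ be a pure $N$-mode Gaussian state with CM $\sig$. Its squared overlap with a pure product Gaussian state $\phi$ of zero mean is $2^N\det(\sig+\sig_\phi)^{-1/2}$. This is positive and continuous on the closed set of pure product CMs, and it tends to zero as $\|\sig_\phi\|\to\infty$. It therefore has a maximum. Apply local Gaussian unitaries that take a maximizer to the vacuum, and let $Z$ describe the transformed $\psi$. For small symmetric $W$ that are block diagonal with respect to the parties, $\ket W$ is a product vector and
\[
\frac{|\langle W\ket Z|}{\|\ket W\|}=1+\tfrac12{\rm Re}\,\tr(\bar WZ)+O(\|W\|^2)\,.
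\]
The linear term must vanish for all such $W$. Taking $W$ proportional to $\bigoplus_PZ_{PP}$ gives $Z_{PP}=0$ for every $P$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Conditional states.}---
Project the modes $S^c$ of $\ket Z$ onto $\ket{\bar W}$. This is an outcome of a Gaussian measurement with a pure seed. It leaves $S$ in a pure Gaussian state, whose CM is a Schur complement and hence at most the marginal CM \cite{giedkecirac}.

To identify this state, fix any $x_S$ and put
\[
x_{S^c}=W(\openone-Z_{S^cS^c}W)^{-1}Z_{S^cS}\,x_S\,.
\]
This is the unique choice for which $y=Zx$ obeys $x_{S^c}=Wy_{S^c}$, and it gives $y_S=Z'x_S$. The operator $x^\T\hat a-y^\T\hat a^\dagger$ annihilates $\ket Z$. Its part on $S^c$ is $y_{S^c}^\T(W\hat a-\hat a^\dagger)$, which annihilates $\bra{\bar W}$. So $x_S^\T(\hat a-Z'\hat a^\dagger)$ annihilates the conditional state for every $x_S$, and that state is proportional to $\ket{Z'}$.

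It remains to find, for given vectors $\xi=x_{S^c}$ and $\eta=y_{S^c}$, a symmetric $W$ with $W\eta=\xi$ and $\|W\|\le w$. If $\eta=0$, take $W=0$. If $S^c$ is one mode, take $W=\xi/\eta$. Otherwise choose a unitary $U$ with $U\eta=\|\eta\|e_1$ and $U\bar\xi=\|\eta\|(\bar\alpha e_1+\beta e_2)$, where $\beta\ge0$. Then
\[
W=U^\T\left[\begin{pmatrix}\alpha&\beta\\ \beta&-\bar\alpha\end{pmatrix}\oplus0\right]U
\]
is symmetric, maps $\eta$ to $\xi$, and has norm $(|\alpha|^2+\beta^2)^{1/2}=\|\xi\|/\|\eta\|$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Lower bounds.}---
The expectation $\av{\hat F^\dagger\hat F}$ is nondecreasing in the CM. It is thus enough to prove \eq{eq:wit} for the optimal pure state in \eq{eq:E2}, which has $\tanh r=\sqrt u$. We may assume $\tanh r<\kappa$. Put $c=\cosh2r$ and $s=\sinh2r$. Since $\tanh r<\kappa\le1$,
\begin{equation}\label{eq:cs}
2c\ge s(\kappa+\kappa^{-1})\,.
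\end{equation}
Let $\hat a_0,\hat b_0$ be local mode operators in which the state is a standard two-mode squeezed vacuum. Write $\hat a=f_1\hat a_0+f_2\hat a_0^\dagger$ and $\kappa\hat b=g_1\hat b_0+g_2\hat b_0^\dagger$, so that $|f_1|^2-|f_2|^2=1$ and $|g_1|^2-|g_2|^2=\kappa^2$. Then
\[
\av{\hat F^\dagger\hat F+\hat F\hat F^\dagger}=q_1+q_2\,,\qquad q_i=c\big(|f_i|^2+|g_i|^2\big)-2s\,{\rm Re}(f_ig_i)\,.
\]
The arithmetic--geometric mean inequality and \eq{eq:cs} give
\begin{eqnarray*}
q_1&\ge&(c-s\kappa)|f_1|^2+(c-s/\kappa)|g_1|^2\,,\\
q_2&\ge&(c-s/\kappa)|f_2|^2+(c-s\kappa)|g_2|^2\ \ge\ -(c-s\kappa)|f_2|^2-(c-s/\kappa)|g_2|^2\,.
\end{eqnarray*}
Hence $q_1+q_2\ge c(1+\kappa^2)-2s\kappa$. As $[\hat F,\hat F^\dagger]=1-\kappa^2$, it follows that
\[
\av{\hat F^\dagger\hat F}\ge(\kappa\cosh r-\sinh r)^2\ge(\kappa-\sqrt u)^2\,,
\]
which is \eq{eq:wit}.

For \eq{eq:hz}, let $h_a\le h_b$ be the two mean photon numbers, and choose the phases so that $\av{\hat a\hat b}\ge0$. If $h_a=0$, then $\av{\hat a\hat b}=0$ and there is nothing to prove. Otherwise set $\kappa=\sqrt{h_a/h_b}$ and $\mu=\av{\hat a\hat b}-\sqrt{h_ah_b}$. Then
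\[
0\le\av{\hat F^\dagger\hat F}=h_a+\kappa^2(h_b+1)-2\kappa\av{\hat a\hat b}=\kappa^2-2\kappa\mu\le(\kappa-\mu)^2\,.
\]
In particular $\mu\le\kappa$, and \eq{eq:wit} yields $\sqrt u\ge\mu$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Continuity.}---
Let $\gam_m\to\gam$ be CMs with $\gam+i\Om>0$. The optimal pure CMs for the $\gam_m$ are bounded, and their limit points are pure and at most $\gam$. Therefore $\liminf{\cal E}_2(\gam_m)\ge{\cal E}_2(\gam)$.

Conversely, let $\sig$ be optimal for $\gam$. For fixed $\eta\in(0,1)$, the matrices $\gam_m-(1-\eta)(\gam-\sig)$ are at most $\gam_m$. They converge to $(1-\eta)\sig+\eta\gam$, which obeys the strict uncertainty relation. For large $m$ they are thus CMs, and they dominate pure CMs $\sig_m$. Now let $\eta=\eta_m$ tend to zero slowly enough for this to remain true. Every limit point of $\sig_m$ is then pure and at most $\sig$, so it equals $\sig$, both having unit determinant. Therefore $\limsup{\cal E}_2(\gam_m)\le{\cal E}_2(\gam)$. \hfill$\blacksquare$

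\section{Optimality of the constant in Eq.~(\ref{eq:once})}\label{app:opt}

Let $A$ be one mode $\hat a$, let $\hat b_k$ be the mode operator of $B_k$, and let there be one further party $C$ with $d\ge2$ modes. Let $J$ be the projector onto the uniform vector in $\mathbb C^d$. Fix $0<s<1$, $0<t<1/d$ and $0<\epsilon<\sqrt{1-s}$. Take $Z$ to have, up to transposition, only the blocks
\[
Z_{B_kA}=\epsilon/\sqrt d\,,\qquad Z_{BC}=\sqrt s\,J+\sqrt t\,(\openone-J)\,.
\]
The uniform combination of the $B_k$ then forms a two-mode squeezed vacuum with $\tanh^2r=s+\epsilon^2$. Its partner is a mode of $AC$ in which $\hat a$ has amplitude $\epsilon/\sqrt{s+\epsilon^2}$. The other $d-1$ combinations form two-mode squeezed vacua with modes of $C$, with $\tanh^2r=t$. Writing $h=(s+\epsilon^2)/(1-s-\epsilon^2)$, we get
\[
\av{\hat a^\dagger\hat a}=\epsilon^2(h+1)\,,\qquad\av{\hat a\hat b_k}=\frac{\epsilon(h+1)}{\sqrt d}\,,\qquad\av{\hat b_k^\dagger\hat b_k}=\frac1d\left[h+\frac{(d-1)t}{1-t}\right]<\frac{h+1}d\,.
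\]
By \eq{eq:hz}, every $B_k$ is entangled with $A$.

The $k$th row of $Z_{BC}$ has squared norm $\kappa^2=[s+(d-1)t]/d$. It defines a normalized mode $\hat c_k$ of $C$ such that
\[
(\hat b_k-\kappa\hat c_k^\dagger)\ket Z=\frac\epsilon{\sqrt d}\,\hat a^\dagger\ket Z\,.
\]
Discarding the rest of $C$ and using \eq{eq:wit} gives $\sqrt{u_{B_k:C}}\ge\kappa-\epsilon[(1+\av{\hat a^\dagger\hat a})/d]^{1/2}$. Hence
\[
\liminf_{\epsilon\to0}\ \sum_{k=1}^du_{B_k:C}\ge s+(d-1)t\,.
\]
The right side approaches $2-1/d$ as $s\to1$ and $t\to1/d$, and $d$ is arbitrary. For general $n$, take $n$ independent copies and join their $A$ modes into one party. The left side of \eq{eq:once} then comes arbitrarily close to $2n$. \hfill$\blacksquare$

\section{Proof of the asymptotic upper bounds for regular graphs}\label{app:reg}

Let ${\cal G}$ be $d$-regular with $N$ vertices, and let $\Delta$ be the largest number of common neighbors of two distinct vertices. In this Appendix $\sim$ denotes adjacency in ${\cal G}$. Suppose that a Gaussian state has $u_{j:k}\ge\lambda^2$ on every edge. We show that $\lambda d\le\frac12+o(1)$, and that $\lambda d\le\frac14+o(1)$ if $\Delta=o(d)$, uniformly in the state. Since ${\cal E}_2=2\,{\rm artanh}\,u$, these are the bounds needed in Theorem~\ref{teograph}.

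We may assume that $\lambda\ge1/(4d)$, and that the state is pure with $Z_{kk}=0$ for all $k$. By \eq{eq:upper}, $R_k=\|Ze_k\|^2\ge d\lambda^2\ge1/(16d)$. Define
\[
v_k=\frac{Ze_k}{\sqrt{R_k}}\,,\qquad p_{jk}=\frac{|Z_{jk}|^2}{R_j}\,,\qquad\chi_{jk}=|v_k^\dagger Z\bar v_j|\le1\,.
\]
Fix a small $\delta\in(0,\frac14)$. Set $\theta=1$ in the general case, and $\theta=\delta$ in the case $\Delta=o(d)$. Call a directed edge $(j,k)$ {\it good} if
\[
R_j,\ R_k,\ p_{jk},\ p_{kj}\le\delta^2\qquad\text{and}\qquad\chi_{jk}\le\theta\,.
\]
The constants in all $O(\delta)$ terms below are absolute.

\bigskip
\noindent{\bf Almost all edges are good.}---
Let $\mathbb E$ denote the average over directed edges. We have $\mathbb E\,p_{jk}=\mathbb E\,p_{kj}\le1/d$. Applying \eq{eq:rows} with $A=j$ to the neighbors of each $j$ gives $\mathbb E\,R_j=\mathbb E\,R_k\le9/(4d)$.

To control $\chi$, let $\Gamma_j$ be the Gram matrix of the unit vectors $v_k$ with $k\sim j$. Since $\|Z\bar v_j\|\le1$,
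\[
\sum_{k\sim j}\chi_{jk}^2\le\|\Gamma_j\|\le\|\Gamma_j\|_F\,.
\]
For each $k$ we have $\sum_l|v_k^\dagger v_l|^2\le16d\,\|Z^\dagger v_k\|^2\le16d$. Each pair $k\ne l$ occurs in at most $\Delta$ of the Gram matrices, so $\sum_j\|\Gamma_j\|_F^2\le Nd(1+16\Delta)$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\,\chi_{jk}^2\le\sqrt{(1+16\Delta)/d}\,.
\]
In both cases, Markov's inequality shows that at fixed $\delta$ a fraction $1-o(1)$ of the directed edges is good.

\bigskip
\noindent{\bf Estimate on a good edge.}---
Let $(j,k)$ be good and $S=\{j,k\}$. Put
\[
c=\frac{1-2\delta}{1+\theta}\,,\qquad s=\min\Big\{1,\ c\sqrt{R_k/p_{jk}}\Big\}\,,\qquad x=e_k-s\,\frac{Z_{jk}}{\sqrt{R_j}}\,\bar v_j\,,\qquad y=Zx\,.
\]
Then
\[
x_j=0\,,\qquad x_k=1-sp_{jk}\,,\qquad y_j=(1-s)Z_{jk}\,,\qquad\|x_{S^c}\|\le s\sqrt{p_{jk}}\le c\sqrt{R_k}\,.
\]
The $k$th entry of the unit vector $v_k$ vanishes, and its $j$th entry has modulus $\sqrt{p_{kj}}$. Therefore
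\[
\|y_{S^c}\|\ge|v_k^\dagger y|-\sqrt{p_{kj}}\,|y_j|\ge\sqrt{R_k}-s\sqrt{p_{jk}}\,\chi_{jk}-p_{kj}\sqrt{R_k}\ge(1-c\theta-\delta^2)\sqrt{R_k}\ge(c+\delta)\sqrt{R_k}\,.
\]
As $c+\delta\le1$, Lemma~\ref{lemmeas} applies with $w=1-\delta$. The resulting $W$ obeys $\|W(\openone-Z_{S^cS^c}W)^{-1}\|\le1/\delta$. From \eq{eq:Zp} and $Z'x_S=y_S$ we obtain
\begin{equation}\label{eq:Zsmall}
|Z'_{jj}|\le\frac{R_j}\delta\le\delta\,,\qquad|Z'_{kk}|\le\frac{R_k}\delta\le\delta\,,\qquad|Z'_{jk}|=\frac{1-s}{1-sp_{jk}}\,|Z_{jk}|\le\delta^2\,.
\end{equation}

A normalized pure two-mode Gaussian state with squeezing $r$ has largest Schmidt coefficient $1/\cosh r$. Its distance from the set of all product vectors, normalized or not, is thus $\tanh r$. For $0\le\zeta\le1$, let $Z'_\zeta$ be $Z'$ with its off-diagonal entries multiplied by $\zeta$. The vector $\ket{Z'_0}$ is a product, and $\ket{Z'}$ has norm at least $1$. Hence
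\[
\lambda\le\sqrt{u_{j:k}}\le\big\|\ket{Z'}-\ket{Z'_0}\big\|\le|Z'_{jk}|\int_0^1\big\|\hat a_j^\dagger\hat a_k^\dagger\ket{Z'_\zeta}\big\|\,{\rm d}\zeta\le\big[1+O(\delta)\big]\,|Z'_{jk}|\,.
\]
The last step holds because $\|Z'_\zeta\|\le2\delta$, and the integrand is a smooth function of the matrix that equals $1$ at the zero matrix.

Since $\lambda>0$, \eq{eq:Zsmall} forces $s<1$. Thus $s|Z_{jk}|=c\sqrt{R_jR_k}$, and the last two displays give
\[
|Z_{jk}|\ge\big[1-O(\delta)\big]\lambda+c\sqrt{R_jR_k}\,.
\]
Squaring and using the arithmetic--geometric mean inequality, we conclude that on every good edge
\begin{equation}\label{eq:good}
\frac{p_{jk}+p_{kj}}2\ge\frac{|Z_{jk}|^2}{\sqrt{R_jR_k}}\ge\big[1-O(\delta)\big]\,\frac{4\lambda}{1+\theta}\,.
\end{equation}

\bigskip
\noindent{\bf Averaging.}---
The left side of \eq{eq:good} is nonnegative on all edges and has average at most $1/d$. Therefore
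\[
\limsup_{d\to\infty}\lambda d\le\big[1+O(\delta)\big]\,\frac{1+\theta}4\,.
\]
Letting $\delta\to0$ gives $1/2$ in general, and $1/4$ when $\Delta=o(d)$. \hfill$\blacksquare$

\clearpage
\end{widetext}

\end{document}
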